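\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hy}[1]{\mathbf{(H_{#1})}}
\newcommand{\Reg}[1]{\mathbf{(R}_{#1}\mathbf{)}}
\newcommand{\Gr}[1]{\mathbf{(G}_{#1}\mathbf{)}}

\title{\LARGE\bf $L^p$-asymptotic stability of weak solutions of 1D damped wave equations: the sharp growth condition on a monotone and localized damping}
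\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $z_{tt}-z_{xx}+a(x)g(z_t)=0$ on $(0,1)$ with Dirichlet boundary conditions, where $g$ is non-decreasing, locally Lipschitz and comparable to a linear function near the origin. We determine the functions $g$ for which weak solutions, understood as limits of Lipschitz solutions, decay exponentially and uniformly on bounded subsets of $W_0^{1,p}\times L^p$. For $1<p<\infty$, this holds for every nonzero bounded coefficient $a\ge0$ if and only if $cs\le g(s)-g(-s)\le Cs^{p+1}$ for large $s$. For coefficients of class $C^\alpha$, the exponent $p+1$ is replaced by $1+p(1+\alpha)$. For $p=1$ it is replaced by $1$. When the condition fails, there is a continuous coefficient in the class for which generic weak solutions violate any prescribed decay rate. Sufficiency follows from an estimate of the level sets of the Riemann invariants. The upper bound is necessary because a stronger damping reflects concentrated waves instead of absorbing them.
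\end{abstract}

\section{Introduction}

This paper is concerned with the long-time behavior of a vibrating string subject to a nonlinear friction that acts on part of its length:
\begin{equation}\label{prob}
\left\lbrace
\begin{array}{ll}
z_{tt}-z_{xx}+a(x)g(z_t)=0 & \text{in } \R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \text{for } t\ge0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \text{in } (0,1).
\end{array}
\right.
\end{equation}
The coefficient $a$ is bounded, non-negative and nonzero. The function $g$ is non-decreasing, locally Lipschitz and comparable to a linear function near $0$. The data are taken in $X_p=W_0^{1,p}(0,1)\times L^p(0,1)$. We ask for which $g$ the solutions decay exponentially, at a rate that depends on the data only through their norm in $X_p$.

In the Hilbertian framework $p=2$, the usual decay estimates for weak solutions with a localized damping assume that $g$ grows linearly at infinity, see for instance \cite{Martinez}. Sublinear and superlinear growths are handled at the price of additional regularity of the solutions, see \cite{CDGO} and the references therein. For a \emph{boundary} damping of saturation type, it is known that weak solutions may decay arbitrarily slowly \cite{VM,CMM}.

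In the non-Hilbertian framework, the basic tool is the energy
\begin{equation}\label{energy}
E_p(t)=\frac1p\int_0^1\big(|z_x+z_t|^p+|z_x-z_t|^p\big)\,dx,
\end{equation}
which Haraux \cite{Haraux} showed to be non-increasing. For a linear damping and $1<p<\infty$, its exponential decay was proved by Kafnemer, Mebkhout, Jean and Chitour \cite{KMJC}. Chitour and Nguyen \cite{CN} extended this to bounded time-dependent coefficients that are bounded below on an arbitrary interval. For a damping that acts everywhere, $L^\infty$ estimates were obtained in \cite{AAD}.

For the nonlinear problem, Chitour, Marx and Prieur \cite{CMP} proved semi-global exponential stability for $2\le p<\infty$ and data in $X_\infty$. Our starting point is the theorem of Kafnemer and Chitour \cite[Theorem 4.1]{KC}. They assume that $1<p<\infty$, that $a$ is continuous and bounded below near an endpoint, and that $g$ is $C^1$ with $g'(0)>0$. They obtain
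\begin{equation}\label{decay}
E_p(t)\le E_p(0)\,e^{1-\gamma t},\qquad t\ge0,
\end{equation}
for \emph{strong} solutions, with a rate $\gamma>0$ that depends on the $W^{2,p}\times W^{1,p}$ norm of the data. The closest result for weak solutions is due to Chitour, Kafnemer, Martinez and Mebkhout \cite[Theorems 2.4 and 2.5]{CKMM}. It gives exponential decay for $1<p<\infty$ when $c|s|\le|g(s)|\le C|s|$ on $\R$, and it leaves $p=1$ and $p=\infty$ open. In all these results on exponential decay, the ratio $g(z_t)/z_t$ stays between two positive constants, either because $z_t$ is bounded or by assumption.

We treat the situation where no such bounds are available, and we obtain a necessary and sufficient condition. Let $\alpha\ge0$ and set
\begin{equation}\label{m}
m=1+p(1+\alpha)\quad\text{if }1<p<\infty,\qquad m=1\quad\text{if }p=1.
\end{equation}
Our main result, Theorem~\ref{main}, states that \eqref{decay} holds for all coefficients of class $C^\alpha$ and all weak solutions, with $\gamma$ uniform on bounded subsets of $X_p$, if and only if
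\[
c\,s\le g(s)-g(-s)\le C\,s^m\qquad\text{for large }s .
\]
For $\alpha=0$ the coefficient may be merely bounded and measurable. Thus $g$ may be superlinear, up to and including the critical power, and it may saturate on one side. If the condition fails, then for a suitable coefficient no decay rate at all is valid for every weak solution (Theorem~\ref{slow}).

For example, take $a=\one_{(1/2,1)}$ and $g(s)=s+|s|^{q-1}s$ with $q>1$. Then all finite energy solutions decay exponentially if and only if $q\le3$. We have not found this threshold in the literature, even though it concerns the case $p=2$. The theorem of \cite{KC} follows from Theorem~\ref{main} by modifying $g$ at infinity (Corollary~\ref{bounded}).

The exponent can be guessed as follows. A pulse of height $M$ and unit $L^p$ norm has width $M^{-p}$. Suppose that it meets a damping region where $a=(x-b)_+^\alpha$. Over its own width, it sees a total friction of order $\frac{g(M)}{M}M^{-p(1+\alpha)}$. If this quantity is large, the region acts as a wall and sends the pulse back almost intact.

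The proofs use no multipliers. The convex functionals come from \cite{Haraux,KMJC}, and so does the idea of modifying $|s|^p$ near $0$ \cite{KMJC}. For bounded amplitudes we follow the principle of \cite{CN} that the dissipation controls the distance from the Riemann invariants to their mean. The new ingredients are the treatment of large amplitudes (Lemmas~\ref{descent} and~\ref{level}) and the reflection estimate (Lemma~\ref{reflection}).

Section~\ref{s2} contains the hypotheses, the notion of solution and the basic identities. Section~\ref{s3} deals with well-posedness. In Section~\ref{s4} we state the main theorem and prove that the growth condition is sufficient. Section~\ref{s5} shows that it is necessary.

\section{Statement of the problem}\label{s2}

The following two hypotheses are in force throughout the paper.

\medskip
\noindent$\Hy1$ $a\in L^\infty(0,1)$ is non-negative and $\bar a:=\int_0^1a\,dx>0$.

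\medskip
\noindent$\Hy2$ $g:\R\to\R$ is locally Lipschitz and non-decreasing, $g(0)=0$ and $\liminf_{s\to0}g(s)/s>0$.

\medskip
\noindent We write
\[
g_+(s)=g(s),\qquad g_-(s)=-g(-s),\qquad h(s)=g_+(s)+g_-(s).
\]
The regularity of $a$ and the growth of $g$ are measured by the next two conditions.

\medskip
\noindent$\Reg\alpha$ There is $C_a>0$ such that, for every interval $I\subset(0,1)$,
\[
\|a\|_{L^\infty(I)}\le C_a\Big(\frac1{|I|}\int_Ia\,dx+|I|^\alpha\Big).
\]
\noindent$\Gr m$ $\displaystyle\liminf_{s\to+\infty}\frac{h(s)}s>0$ and $\displaystyle\limsup_{s\to+\infty}\frac{h(s)}{s^m}<\infty$.

\begin{Remark}\label{holder}
Every bounded $a$ satisfies $\Reg0$. For $\alpha>0$, write $\alpha=j+\beta$ with $j$ an integer and $0<\beta\le1$, and let $C^\alpha=C^{j,\beta}([0,1])$. As usual, $C^0$ denotes the continuous functions. Every non-negative $a\in C^\alpha$ satisfies $\Reg\alpha$. Indeed, on $I$ it differs by $O(|I|^\alpha)$ from a polynomial $P$ of degree at most $j$, and $\sup_I|P|\le C_j|I|^{-1}\int_I|P|$.
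\end{Remark}

The Riemann invariants $\rho=z_x+z_t$ and $\xi=z_x-z_t$ turn \eqref{prob} into
\begin{equation}\label{sys}
\rho_t-\rho_x=-a\,g_+\Big(\frac{\rho-\xi}2\Big),\qquad
\xi_t+\xi_x=-a\,g_-\Big(\frac{\xi-\rho}2\Big),\qquad
\rho=\xi\ \text{ at }x=0,1 .
\end{equation}
The two right-hand sides are opposite. We glue $\rho$ and $\xi$ into a single function on $\T=\R/2\mathbb Z$ by setting
\[
u(t,x)=\rho(t,x),\qquad u(t,-x)=\xi(t,x),\qquad 0<x<1 .
\]
For $1\le p\le\infty$, the map $(z_0,z_1)\mapsto u_0=u(0,\cdot)$ identifies $X_p$ with the space of functions of mean zero in $L^p(\T)$. We equip $X_p$ with the norm $\|u_0\|_p$ of $L^p(\T)$. Then
\begin{equation}\label{zu}
z(t,x)=\frac12\int_{-x}^xu(t,x')\,dx',\qquad E_p(t)=\frac1p\|u(t)\|_p^p\quad(p<\infty).
\end{equation}
Extend $a$ to an even function on $\T$, and let $\nu(x)\in\{+,-\}$ be the sign of $x\in(-1,1)$, extended periodically. In terms of
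\[
v(t,y)=u(t,y-t),\qquad v^*(t,y)=u(t,t-y)=v(t,2t-y),
\]
System \eqref{sys} reads
\begin{equation}\label{ode}
v_t=-a(y-t)\,g_{\nu(y-t)}\Big(\frac{v-v^*}2\Big),\qquad v(0,\cdot)=u_0 .
\end{equation}

\begin{Definition}\label{def}
\begin{itemize}
\item[(i)] Let $u_0\in L^\infty(\T)$, with arbitrary mean. A \emph{bounded solution} is a function $u$, bounded on bounded time intervals, such that for almost every $y$ the function $v(\cdot,y)$ is locally Lipschitz and satisfies \eqref{ode}.
\item[(ii)] Let $1\le p<\infty$. A \emph{weak solution} in $X_p$ is a limit in $L^p(\T)$, uniform in $t\ge0$, of bounded solutions of mean zero.
\end{itemize}
\end{Definition}

Through \eqref{zu}, the bounded solutions of mean zero are the Lipschitz solutions of \eqref{prob}. They include the strong solutions.

We call \emph{segment of sign $+$} the intersection of $\R_+\times(0,1)$ with a line $t+x=\text{const}$. On such a segment, $(v,v^*)=(\rho,\xi)$. A \emph{segment of sign $-$} is the intersection with a line $t-x=\text{const}$, and there $(v,v^*)=(\xi,\rho)$. Segments are parametrized by $t$, so their length is at most $1$. On almost every segment of sign $\nu$ we have $v'=-a\,g_\nu((v-v^*)/2)$.

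\begin{Proposition}\label{convex}
Let $u$ be a bounded solution and let $\cF\ge0$ be convex, with left derivative $\cF'$. Set
\[
\Phi(t)=\int_\T\cF(u(t,x))\,dx,\qquad
d_\cF=a\,g\Big(\frac{\rho-\xi}2\Big)\big(\cF'(\rho)-\cF'(\xi)\big)\ge0 .
\]
Then, for all $T\ge0$, all $x\in(0,1)$ and every segment $\Gamma$,
\begin{gather}
\Phi(T)+\int_0^T\!\!\int_0^1d_\cF\,dx\,dt=\Phi(0),\label{diss}\\
\Big|\int_0^T\big(\cF(\xi)-\cF(\rho)\big)(t,x)\,dt\Big|\le\Phi(0),\label{vertical}\\
2\int_\Gamma\cF(v^*)\,dt\le\Phi(0).\label{flux}
\end{gather}
\end{Proposition}

\begin{proof}
The chain rule along segments gives
\[
(\partial_t-\partial_x)\cF(\rho)+(\partial_t+\partial_x)\cF(\xi)=-d_\cF .
\]
This identity can be integrated over a polygon without further regularity. By Fubini's theorem, each term on the left is integrated along its own family of segments, and this also defines the traces. The contributions of the sides $x=0$ and $x=1$ vanish because $\rho=\xi$ there.

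The rectangle $(0,T)\times(0,1)$ gives \eqref{diss}. The rectangles $(0,T)\times(0,x)$ and $(0,T)\times(x,1)$ give the two inequalities in \eqref{vertical}. The part of $\R_+\times(0,1)$ that lies below the line containing $\Gamma$ gives \eqref{flux}.
\end{proof}

\section{Well-posedness}\label{s3}

The results of this section are essentially known \cite{Haraux,CMP,KC}. We include the short proof because we need measurable coefficients and data of nonzero mean.

\begin{Theorem}\label{wp}
Assume $\Hy1$ and $\Hy2$. Every $u_0\in L^\infty(\T)$ gives rise to a unique bounded solution $u(t)=S_tu_0$. The maps $S_t$ form a semigroup, preserve the integral over $\T$, and satisfy
\begin{gather}
\operatorname{ess\,inf}u_0\le S_tu_0\le\operatorname{ess\,sup}u_0,\label{max}\\
\|S_tu_0-S_t\tilde u_0\|_p\le\|u_0-\tilde u_0\|_p,\qquad1\le p\le\infty.\label{contr}
\end{gather}
For $1\le p<\infty$, every datum in $X_p$ gives rise to a unique weak solution, and \eqref{contr} remains true for weak solutions.
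\end{Theorem}

\begin{proof}
Let $u$ and $\tilde u$ be bounded solutions. Since $g$ is non-decreasing, $g(\frac{\rho-\xi}2)-g(\frac{\tilde\rho-\tilde\xi}2)$ vanishes or has the sign of $(\rho-\tilde\rho)-(\xi-\tilde\xi)$. The proof of \eqref{diss} therefore shows that $\int_\T\cF(u-\tilde u)$ is non-increasing for every convex $\cF$. This gives \eqref{contr}, hence uniqueness and the semigroup property. Constants are solutions, so the choice $\cF(s)=(\pm s)_+$ gives \eqref{max}. The choice $\cF(s)=\pm s$ gives the conservation of the integral.

For existence, suppose first that $g$ is bounded and globally Lipschitz. The right-hand side of \eqref{ode} is then continuous from $\R_+\times L^1(\T)$ to $L^1(\T)$, Lipschitz in $v$, and bounded in $L^\infty(\T)$. The Cauchy--Lipschitz theorem in $L^1(\T)$ provides a bounded solution. In general, we replace $g$ by constants on each side of $[-\|u_0\|_\infty,\|u_0\|_\infty]$. By \eqref{max}, the resulting solution solves the original equation. The last assertion follows from \eqref{contr} by density.
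\end{proof}

\begin{Remark}
For $p\ge2$, our weak solutions are those of \cite{KC,CKMM}, which are constructed by the same limit. For $p<2$ and superlinear $g$, we do not claim that $a\,g(z_t)$ is locally integrable. This does not affect the question studied here: by density, \eqref{decay} holds with a fixed $\gamma$ on a ball of $X_p$ if and only if it holds for the smooth data in that ball.
\end{Remark}

\section{Exponential stability}\label{s4}

We can now state the main result of the paper.

\begin{Theorem}\label{main}
Let $g$ satisfy $\Hy2$, let $1\le p<\infty$ and $\alpha\ge0$, and define $m$ by \eqref{m}. The following assertions are equivalent.
\begin{itemize}
\item[(i)] The function $g$ satisfies $\Gr m$.
\item[(ii)] For every $a$ satisfying $\Hy1$ and $\Reg\alpha$, and every $R>0$, there is $\gamma>0$ such that all weak solutions of \eqref{prob} with $\|(z_0,z_1)\|_{X_p}\le R$ satisfy
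\[
E_p(t)\le E_p(0)\,e^{1-\gamma t},\qquad t\ge0 .
\]
\item[(iii)] For every non-negative $a\in C^\alpha$ with $a(1)>0$, there is a positive function $\varphi$ tending to $0$ at infinity such that each weak solution in $X_p$ satisfies $E_p(t)=O(\varphi(t))$ as $t\to\infty$.
\end{itemize}
\end{Theorem}

By Remark~\ref{holder}, (ii) implies (iii). This section proves that (i) implies (ii). The remaining implication is proved in Section~\ref{s5}.

\subsection{An auxiliary normalized problem}

We will rescale the solution, and this changes $g$. We therefore look for an estimate that depends on $g$ only through the constants in the following hypothesis.

\medskip
\noindent$\Hy3$ There are $\kappa,\Lambda>0$ such that, for all $s\ge0$,
\[
g_\pm(s)\ge\kappa\min(s,1),\qquad\kappa s\le h(s)\le\Lambda\max(s,s^m).
\]
Let $F(s)=(1+s^2)^{p/2}-1$. Then $F''(s)=p(1+s^2)^{p/2-2}(1+(p-1)s^2)>0$. Moreover, for some constant $C_F$,
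\begin{equation}\label{F}
|s|^p-1\le F(s)\le(1+|s|)^p,\qquad F(2s)\le C_FF(s).
\end{equation}
From now on, $\Phi(t)=\int_\T F(u(t))$ and $D(t)=\Phi(t)-\Phi(t+2)$.

\begin{Proposition}\label{aux}
Assume $\Hy1$, $\Hy2$, $\Hy3$ and $\Reg\alpha$. There is a constant $C$, depending only on $p,\alpha,a,\kappa,\Lambda$, such that every bounded solution of mean zero with $\Phi(0)\le1$ satisfies
\[
\Phi(T)\le C\,T^{-1/2},\qquad T\ge1 .
\]
\end{Proposition}

Until this proposition is proved, $u$ denotes such a solution, and all constants depend only on $p,\alpha,a,\kappa,\Lambda$. By \eqref{F}, \eqref{diss}, and \eqref{flux} with $\cF(s)=|s|^p$, we have
\begin{equation}\label{basic}
\|u(t)\|_p^p\le3,\qquad\int_\Gamma|v^*|^p\,dt\le\frac32\ \text{ for every segment }\Gamma,\qquad\int_0^\infty D(t)\,dt\le2 .
\end{equation}
The main step is to find constants $k\ge1$ and $C$ such that
\begin{equation}\label{tail}
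\int_0^\infty\tau(t)\,dt\le C,\qquad\text{where}\quad\tau(t)=\int_{\{|u(t)|>k\}}|u(t,x)|^p\,dx .
\end{equation}
The function $-u$ solves the same problem with $g_+$ and $g_-$ exchanged, and $\Hy3$ is invariant under this exchange. It is therefore enough to estimate the contribution of $\{u>k\}$. We distinguish two cases.

\subsection{Large amplitudes: case $1<p<\infty$}

For $r>0$, let $F_r$ be the $C^1$ convex function that vanishes on $(-\infty,r/4]$ and satisfies $F_r''=\one_{(r/4,r)}$. Put $d_r=d_{F_r}$ and
\[
\cE(r)=\frac1r\int_\T\Big(u_0-\frac r4\Big)_+dx .
\]
The function $\cE$ is non-increasing. Since $F_r(s)\le r(s-r/4)_+$, identity \eqref{diss} gives
\begin{equation}\label{total}
\frac1{r^2}\int_0^\infty\!\!\int_0^1d_r\,dx\,dt\le\cE(r).
\end{equation}

Fix a segment $\Gamma$ of sign $\nu$ on which the equation holds. On it, $d_r=|v'|\,|F_r'(v)-F_r'(v^*)|$. Define
\[
e=\int_\Gamma d_r\,dt,\qquad B=\{t:\ v^*(t)\ge r/4\},\qquad w=2\,(4/r)^p .
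\]
By \eqref{basic}, $|B|\le w$. We will use two elementary inequalities.

First, let $K$ be a time interval on which $v\ge r/2$. On $K\setminus B$, both $v-v^*$ and $F_r'(v)-F_r'(v^*)$ are at least $r/4$. Hence
\begin{equation}\label{A}
e\ge\frac r4\,g_\nu\Big(\frac r8\Big)\int_{K\setminus B}a\,dt .
\end{equation}

Second, let $K=(t_0,t_1)$ with $v(t_0)\ge r$ and $v(t_1)=r/2$. Then
\begin{equation}\label{B}
\frac r2\le\frac1\lambda\int_Kd_r\,dt+g_\nu\Big(\frac\lambda2\Big)\int_{K\cap B}a\,dt\qquad\text{for }0<\lambda\le\frac r4 .
\end{equation}
Indeed, $r/2$ is at most the integral of $|v'|$ over the times of $K$ at which $r/2\le v\le r$ and $v^*<v$. Consider such a time. If $v-v^*>\lambda$, then $F_r'(v)-F_r'(v^*)\ge\lambda$, so that $|v'|\le d_r/\lambda$. Otherwise, the time belongs to $B$ and $|v'|\le a\,g_\nu(\lambda/2)$.

The next lemma is where the value of $m$ is used.

\begin{Lemma}[Descent along a segment]\label{descent}
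Let $\cN$ be the set of times $t_0$ such that $v(t_0)>r$ and $v(t)\le r/2$ at some later time $t$ of $\Gamma$. There are constants $r_0$ and $C$ such that
\[
|\cN|\le Cr^{-2}e\qquad\text{for all }r\ge r_0 .
\]
\end{Lemma}

\begin{proof}
Let $\eta\in(0,1/16]$ be a constant to be fixed below, and assume $r\ge\max\big(8,\frac1{2\eta},4\Lambda\|a\|_\infty\big)$. If $e\ge\eta r^2$, the conclusion holds with $C=1/\eta$, because $|\cN|\le1$. We thus assume $e<\eta r^2$.

Take $t_0\in\cN$ and let $t_1$ be the first later time at which $v=r/2$. Set $K=(t_0,t_1)$, and let $a_K$ be the essential supremum of $a$ on this part of $\Gamma$. We claim that
\begin{equation}\label{short}
|K|<Lw,\qquad\text{where }L=4C_a .
\end{equation}
Inequality \eqref{B} with $\lambda=4\eta r$ gives
\begin{equation}\label{fast}
\frac r4\le g_\nu(2\eta r)\,a_K\,w .
\end{equation}
We combine this with \eqref{A} and use $2\eta r\le r/8$ to obtain
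\[
\int_{K\setminus B}a\,dt\le\frac{4\eta r}{g_\nu(r/8)}\le16\,\eta\,a_Kw\,\frac{g_\nu(2\eta r)}{g_\nu(r/8)}\le a_Kw .
\]
Hence $\int_Ka\,dt\le2a_Kw$. Suppose that $|K|\ge Lw$. Applying $\Reg\alpha$ to the subintervals of $K$ of length $Lw$, we get $a_K\le\frac12a_K+C_a(Lw)^\alpha$. Thus $a_K\le2C_a(Lw)^\alpha$. Since $2\eta r\ge1$ and $m=1+p(1+\alpha)$, inequality \eqref{fast} and $\Hy3$ then yield
\[
\frac r4\le2C_aL^\alpha\Lambda\,(2\eta r)^m\,w^{1+\alpha}=C_1\eta^m\,r,
\]
where $C_1$ is independent of $r$ and $\eta$. We fix $\eta$ so that $C_1\eta^m<1/4$. This gives a contradiction and proves \eqref{short}.

Next, \eqref{B} with $\lambda=2$ gives $\frac r2\le\frac12\int_Kd_r\,dt+\Lambda\|a\|_\infty$. Therefore $\int_Kd_r\,dt\ge r/2$. Two intervals $K$ with different right endpoints are disjoint, because $v>r/2$ on $K$ and $v(t_1)=r/2$. So, as $t_0$ ranges over $\cN$, the endpoint $t_1$ takes at most $2e/r$ values. By \eqref{short},
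\[
|\cN|\le\frac{2e}r\,Lw=Cr^{-p-1}e\le Cr^{-2}e .\qedhere
\]
\end{proof}

We only know that one of $g_+(r/8)$ and $g_-(r/8)$ is of order at least $r$. So we first estimate the waves that travel in one direction, and then transfer the estimate to the other direction by means of \eqref{vertical}.

\begin{Lemma}[Level sets]\label{level}
After increasing $r_0$ if necessary, we have
\[
\big|\{(t,x)\in\R_+\times\T:\ u(t,x)>8r\}\big|\le C\,\cE(r)\qquad\text{for all }r\ge r_0 .
\]
\end{Lemma}

\begin{proof}
Choose $x_*\in(0,1)$ such that $a$ has integral $\bar a/2$ on each of $J_1=(0,x_*)$ and $J_2=(x_*,1)$. Increase $r_0$ so that $\|a\|_\infty w\le\bar a/4$ for $r\ge r_0$. Let $\mu_i^\rho(r)$ and $\mu_i^\xi(r)$ be the measures of the subsets of $\R_+\times J_i$ on which $\rho>r$ and $\xi>r$, respectively.

By $\Hy3$, one of the numbers $g_\pm(r/8)$ is at least $\kappa r/16$. We assume that it is $g_+(r/8)$. In the other case, one exchanges $\rho$ with $\xi$ and $J_1$ with $J_2$ in what follows.

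\emph{Step 1.} Consider a segment of sign $+$. Suppose that it contains a point with $x\in J_2$ and $\rho>r$ whose time is not in $\cN$. Then $\rho>r/2$ during the whole subsequent crossing of $J_1$, and \eqref{A} gives
\[
e\ge\frac r4\cdot\frac{\kappa r}{16}\cdot\frac{\bar a}4 .
\]
If there is no such point, we apply Lemma~\ref{descent}. In both cases, the times at which $x\in J_2$ and $\rho>r$ form a set of measure at most $Cr^{-2}e$. We integrate over the segments of sign $+$ and use \eqref{total} to obtain
\begin{equation}\label{l1}
\mu_2^\rho(r)\le C\cE(r).
\end{equation}

\emph{Step 2.} For $r'>0$, let $\psi(s)=\frac1{r'}\big((s-r')_+-(s-2r')_+\big)$. Then $\one_{\{s>2r'\}}\le\psi(s)\le\one_{\{s>r'\}}$. Applying \eqref{vertical} to each of the two convex functions in $\psi$, we get
\[
\Big|\int_0^T\big(\psi(\xi)-\psi(\rho)\big)(t,x)\,dt\Big|\le2\cE(r').
\]
We integrate over $J_i$ and let $T\to\infty$. For $i=1,2$, this gives
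\begin{equation}\label{l2}
\mu_i^\xi(2r')\le\mu_i^\rho(r')+2\cE(r'),\qquad\mu_i^\rho(2r')\le\mu_i^\xi(r')+2\cE(r').
\end{equation}

\emph{Step 3.} Consider a segment of sign $-$, and define $\cN$ at the level $4r$. Suppose that the segment contains a point with $x\in J_1$ and $\xi>4r$ whose time is not in $\cN$. Then $\xi>2r$ during the whole subsequent crossing of $J_2$, which takes time $|J_2|$. If there is no such point, we apply Lemma~\ref{descent} at the level $4r$. Integrating over the segments of sign $-$, we obtain
\begin{equation}\label{l3}
\mu_1^\xi(4r)\le|J_2|^{-1}\mu_2^\xi(2r)+C\cE(4r).
\end{equation}

Using \eqref{l1}, \eqref{l2}, \eqref{l3} and \eqref{l2} in turn, we bound $\mu_2^\rho(r)$, $\mu_2^\xi(2r)$, $\mu_1^\xi(4r)$ and $\mu_1^\rho(8r)$ by $C\cE(r)$. The lemma follows by adding these four bounds.
\end{proof}

We now multiply the estimate of Lemma~\ref{level} by $r^{p-1}$ and integrate over $r\ge r_0$. Since $p>1$, we get
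\[
\frac1p\int_0^\infty\!\!\int_\T\Big(\Big(\frac{u_+}8\Big)^p-r_0^p\Big)_+dx\,dt
\le C\int_\T(u_0)_+\int_0^{4(u_0)_+}r^{p-2}\,dr\,dx\le C\|u_0\|_p^p\le C .
\]
This proves \eqref{tail} with $k=16r_0$.

\subsection{Large amplitudes: case $p=1$}

Here $m=1$. Thus \eqref{ode} has the form $v_t=-\sigma\,(v-v^*)$ with $0\le\sigma\le\sigma_0:=\Lambda\|a\|_\infty$. Fix $t\ge0$ and a point $y$ for which \eqref{ode} holds. During $(t,t+2)$, the corresponding characteristic runs along at most three segments. Hence $\int_t^{t+2}|v^*(s,y)|\,ds\le5$ by \eqref{basic}. With $k_1=10\|a\|_\infty/\bar a$, the set $B=\{s\in(t,t+2):v^*(s,y)\ge k_1\}$ therefore satisfies
\[
\int_Ba(y-s)\,ds\le\frac{\bar a}2 .
\]
Let $\beta=\frac14\exp(-2\sigma_0)$ and $k=\max(1,k_1,5\sigma_0)/\beta$. Suppose that $v(t,y)>k$. Duhamel's formula gives
\[
v(s,y)\ge4\beta\,v(t,y)-5\sigma_0\ge2\beta\,v(t,y)\ge2k_1,\qquad t\le s\le t+2 .
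\]
Outside $B$, we thus have $v-v^*\ge\beta v(t,y)$ and $F'(v)-F'(v^*)\ge c_1:=F'(2k_1)-F'(k_1)>0$. The point $y-s$ runs once through each half of $\T$, so
\[
\int_t^{t+2}|v_t|\,|F'(v)-F'(v^*)|\,ds\ge c_1\,\frac{\bar a}2\,h\Big(\frac{\beta v(t,y)}2\Big)\ge\frac{c_1\bar a\kappa\beta}4\,v(t,y).
\]
We integrate over $\{y:v(t,y)>k\}$, do the same for $-u$, and use \eqref{diss}. This gives $\tau(t)\le CD(t)$, and \eqref{tail} follows from \eqref{basic}.

\subsection{Bounded amplitudes}

We return to the general case $1\le p<\infty$, with $k$ as in \eqref{tail}.

\begin{Lemma}\label{low}
For all $t\ge0$, we have $\Phi(t)\le C\big(\sqrt{D(t)}+\tau(t)\big)$.
\end{Lemma}

\begin{proof}
The problem is autonomous and the assumptions on $u$ persist in time, so we may take $t=0$. Write $D=D(0)\le1$ and $\tau=\tau(0)\le3$. Let $\chi(s)=\max(-k,\min(s,k))$, let $\phi=\chi(u_0)$, and let $d=|v_t|\,|F'(v)-F'(v^*)|$. By \eqref{diss}, $\int_0^2\int_\T d=2D$. We claim that
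\begin{equation}\label{pointwise}
a(y-t)\,|\chi(v)-\chi(v^*)|^2\le Cd,\qquad|\partial_t\chi(v)|\le C\big(d+\sqrt d\big).
\end{equation}

Note that $F''\ge c>0$ on $[-k-1,k+1]$. In particular $|F'(v)-F'(v^*)|\ge c|\chi(v)-\chi(v^*)|$. By $\Hy3$, we also have $|v_t|\ge\frac\kappa{2k}\,a\,|\chi(v)-\chi(v^*)|$. This proves the first inequality.

For the second one, we may assume $|v|\le k$. If $|v-v^*|\ge1$, then $|F'(v)-F'(v^*)|\ge c$, and so $|v_t|\le Cd$. If $|v-v^*|<1$, then $\Hy3$ gives $|v_t|\le C|v-v^*|\le C|F'(v)-F'(v^*)|$, and so $|v_t|^2\le Cd$. This proves \eqref{pointwise}.

By the second inequality in \eqref{pointwise},
\[
\|\chi(v(s))-\phi\|_2^2\le2k\,\|\chi(v(s))-\phi\|_1\le C\sqrt D,\qquad0\le s\le2 .
\]
We use this to replace $\chi(v(s,y))$ by $\phi(y)$, and $\chi(v^*(s,y))$ by $\phi(2s-y)$, in the integral of the first inequality. With $y=s+x$, we obtain
\[
\int_\T a(x)\int_0^2|\phi(s+x)-\phi(s-x)|^2\,ds\,dx\le C\sqrt D .
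\]
Write $\phi(x)=\sum_n\phi_n\exp(in\pi x)$. The left-hand side equals
\[
16\sum_{n\ne0}|\phi_n|^2\int_0^1a(x)\sin^2(n\pi x)\,dx .
\]
The integrals in this sum are positive and tend to $\bar a/2$, so they are bounded below by a positive constant. Moreover, $|\phi_0|\le\tau/2$, because $u_0$ has mean zero and $k\ge1$. Hence $\|\phi\|_2^2\le C(\sqrt D+\tau)$. We conclude with the inequality $F(s)\le C\chi(s)^2+C|s|^p\one_{\{|s|>k\}}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{aux}]
The function $\Phi$ is non-increasing. By Lemma~\ref{low}, the Cauchy--Schwarz inequality, \eqref{basic} and \eqref{tail},
\[
T\,\Phi(T)\le\int_0^T\Phi(t)\,dt\le C\big(\sqrt{2T}+1\big).\qedhere
\]
\end{proof}

\subsection{Asymptotic stability of the nonlinear problem}

\begin{proof}[Proof that (i) implies (ii) in Theorem~\ref{main}]
We use the Luxemburg norm
\[
\|f\|_F=\inf\Big\{N>0:\ \int_\T F(f/N)\,dx\le1\Big\}.
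\]
By \eqref{F} and convexity, $3^{-1/p}\|f\|_p\le\|f\|_F\le3^p\|f\|_p$. Put $N_0=\max(1,3^pR)$.

Hypotheses $\Hy2$ and $\Gr m$ imply that $g$ satisfies $\Hy3$ for some $\kappa$ and $\Lambda$. For $0<N\le N_0$, the function $g^N(s)=g(Ns)/N$ then satisfies $\Hy2$ and $\Hy3$ with the constants $\kappa/N_0$ and $\Lambda N_0^{m-1}$, which do not depend on $N$.

Let $u_0\ne0$ be bounded and of mean zero, with $N=\|u_0\|_F\le N_0$. The function $u/N$ solves the problem associated with $g^N$, and Proposition~\ref{aux} applies to it. By \eqref{F}, there is $T\ge1$, independent of $u_0$, such that
\[
\int_\T F\big(2u(T)/N\big)\,dx\le C_F\,C\,T^{-1/2}\le1 .
\]
In other words, $\|S_Tu_0\|_F\le\frac12\|u_0\|_F$. We iterate this inequality and use that $E_p$ is non-increasing. This yields constants $C_0\ge1$ and $\gamma_0>0$ such that
\[
\frac{E_p(t)}{E_p(0)}\le\min\big(1,e^{C_0-\gamma_0t}\big)\le e^{1-\gamma_0t/C_0}
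\]
for all bounded data with $\|u_0\|_p\le R$. The estimate extends to weak solutions by density and \eqref{contr}.
\end{proof}

For bounded data, no growth condition is needed, and $p=\infty$ can be included.

\begin{Corollary}\label{bounded}
Assume only $\Hy1$ and $\Hy2$. Let $1\le p<\infty$ and $R>0$. There are $\gamma,C>0$ such that every solution with $\|(z_0,z_1)\|_{X_\infty}\le R$ satisfies \eqref{decay} and
\[
\|(z,z_t)(t)\|_{X_\infty}\le Ce^{-\gamma t}\|(z_0,z_1)\|_{X_\infty},\qquad t\ge0 .
\]
\end{Corollary}

\begin{proof}
By \eqref{max}, $|z_t|\le R$. We may therefore modify $g$ so that it has slope $1$ outside $[-R,R]$. Then \eqref{decay} follows from the implication just proved, with $\alpha=0$.

Moreover, $v_t=-\sigma\,(v-v^*)$ with $c\,a(y-t)\le\sigma\le C$. Duhamel's formula and \eqref{flux} give
\[
\|u(t+2)\|_\infty\le e^{-2c\bar a}\|u(t)\|_\infty+C\|u(t)\|_1 .
\]
The last term decays exponentially by \eqref{decay} with $p=1$. The second estimate follows by iteration.
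\end{proof}

Since $W^{2,p}\times W^{1,p}$ embeds in $W^{1,\infty}\times L^\infty$, Corollary~\ref{bounded} contains \cite[Theorem 4.1]{KC}.

\section{Necessity of the growth condition}\label{s5}

By Corollary~\ref{bounded} and \eqref{contr}, the energy of every weak solution tends to zero, whatever the growth of $g$. We now show that this convergence can be arbitrarily slow. When $a=0$ on $(0,b)$ for some $b\in(0,1)$, we write
\[
A(\delta)=\int_b^{b+\delta}a\,dx,\qquad0<\delta\le1-b .
\]

\begin{Theorem}\label{slow}
Let $1\le p<\infty$. Assume $\Hy1$, $\Hy2$ and one of the following conditions:
\begin{itemize}
\item[(a)] $\liminf_{s\to+\infty}h(s)/s=0$;
\item[(b)] $a=0$ on $(0,b)$, and $\limsup_{s\to+\infty}\frac{h(s)}sA(\mu s^{-p})=\infty$ for every $\mu>0$;
\item[(c)] $p=1$, $a=0$ on $(0,b)$, $A(\delta)>0$ for every $\delta$, and $\limsup_{s\to+\infty}h(s)/s=\infty$.
\end{itemize}
Let $\varphi$ be a positive function tending to $0$ at infinity. Then the data whose weak solution satisfies
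\[
\limsup_{t\to\infty}\frac{E_p(t)}{\varphi(t)}=\infty
\]
form a residual subset of $X_p$.
\end{Theorem}

Case (a) is the counterpart, for an internal damping, of the results of \cite{VM,CMM} on saturating boundary feedbacks. Cases (b) and (c) rest on the reflection of concentrated waves.

In cases (b) and (c), the condition on $h$ is also satisfied by $g_+$ or by $g_-$. In case (b) the same choice works for every $\mu$, because $A$ is non-decreasing. Replacing $z$ by $-z$ exchanges $g_+$ and $g_-$. We may therefore assume, and we do so in the proof, that \emph{(b) or (c) holds with $g_-$ in place of $h$}.

\subsection{Reflection of concentrated waves}

Assume that $a=0$ on $(0,b)$. Let $\Omega\subset(-b,b)$ be a union of $j$ disjoint intervals, let $0<H\le M$, and put $\theta=H/M$. For $\ell>0$, let $\Pi_\ell$ be the indicator function of $\bigcup_{i\in\mathbb Z}[i\ell,(i+\theta)\ell)$, and set $\Omega_\ell=\Omega\cap\{\Pi_\ell=1\}$.

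The function $M\one_{\Omega_\ell}$ is a train of pulses of height $M$, which converges weakly to $H\one_\Omega$ as $\ell\to0$. If $H=M$, it equals $H\one_\Omega$ for every $\ell$. The next lemma describes its image after one round trip.

\begin{Lemma}\label{reflection}
Let $0<2V<M$, and let $\delta$ satisfy $g_-(V)A(\delta)\ge M$. Then
\[
\limsup_{\ell\to0}\big\|S_{2b}(M\one_{\Omega_\ell})-H\one_\Omega\big\|_1
\le\frac{4V}MH|\Omega|+4jH\delta+2(1-\theta)\,|\Omega|\,A(\delta)\,g\Big(\frac H2\Big).
\]
\end{Lemma}

\begin{proof}
Let $u_0=M\one_{\Omega_\ell}$. By \eqref{max}, $\rho\ge0$ and $\xi\ge0$. Since there is no damping on $(-b,b)$, for almost every $x\in(-b,b)$ we have
\begin{equation}\label{free}
\xi(x+b,b)=u_0(x),\qquad u(2b,x)=\rho(x+b,b).
\end{equation}
With $G(s)=g_-(s/2)$, System \eqref{sys} reads
\[
\xi_t+\xi_x=-aG(\xi-\rho),\qquad\rho_t-\rho_x=aG(\xi-\rho).
\]
Below, $o(1)$ refers to the limit $\ell\to0$ with all other parameters fixed.

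\emph{Step 1: a boundary layer.} Let $q$ solve
\[
q'=-a(x)\,G\big(q-\theta(q-2V)\big),\qquad q(b)=M .
\]
As long as $q\ge2V$, the argument of $G$ is at least $2V$, and so $q'\le-a\,g_-(V)$. Hence $q$ reaches the value $2V$ at a first point $b'\le b+\delta$. On $\R\times(b,b')$, define
\[
\tilde\xi(t,x)=q(x)\,\Pi_\ell(t-x),\qquad
\tilde\rho(t,x)=-\int_x^{b'}q'(x')\,\Pi_\ell(t+x-2x')\,dx'\ge0 .
\]
Approximating $q'$ in $L^1$ by step functions, we see that
\begin{equation}\label{hom}
\tilde\rho(t,x)=\theta\big(q(x)-2V\big)+o(1)\le H+o(1),\qquad\text{uniformly in }(t,x).
\end{equation}
Direct differentiation gives
\[
\tilde\xi_t+\tilde\xi_x=-aG(\tilde\xi-\tilde\rho)+f,\qquad
\tilde\rho_t-\tilde\rho_x=aG(\tilde\xi-\tilde\rho)-f,
\]
where $f=q'(x)\Pi_\ell(t-x)+aG(\tilde\xi-\tilde\rho)$. Where $\Pi_\ell(t-x)=1$, the equation for $q$ and \eqref{hom} give $f=o(1)$. Where $\Pi_\ell(t-x)=0$, we have $|f|=a\,g(\tilde\rho/2)$. Consequently, for every bounded interval $I$,
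\begin{equation}\label{res}
\int_I\int_b^{b'}|f|\,dx\,dt\le(1-\theta)\,|I|\,A(\delta)\,g(H/2)+o(1).
\end{equation}

\emph{Step 2: comparison.} We use the classical $L^1$ comparison argument. Since $G$ is non-decreasing,
\[
\big(\one_{\{\tilde\xi>\xi\}}-\one_{\{\tilde\rho>\rho\}}\big)\big(G(\tilde\xi-\tilde\rho)-G(\xi-\rho)\big)\ge0 .
\]
Therefore
\[
(\partial_t+\partial_x)(\tilde\xi-\xi)_++(\partial_t-\partial_x)(\tilde\rho-\rho)_+\le|f| .
\]
Let $I=(t_0,t_1)$ be one of the $j$ intervals that make up $\Omega+b$. We integrate the last inequality over $I\times(b,b')$, as in the proof of Proposition~\ref{convex}. On the side $x=b$, we have $\tilde\xi=\xi$ by \eqref{free}. On the side $x=b'$, we have $\tilde\rho=0\le\rho$. Dropping the other outgoing terms, which are non-negative, we get
\[
\int_I(\tilde\rho-\rho)_+(t,b)\,dt\le\int_b^{b'}(\tilde\rho+\tilde\xi)(t_0,x)\,dx+\int_I\int_b^{b'}|f|\,dx\,dt .
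\]
The first term on the right is at most $2H\delta+o(1)$. By \eqref{hom}, $\tilde\rho(t,b)=H-\frac{2V}MH+o(1)$. We sum over the $j$ intervals and use \eqref{free} and \eqref{res}. This gives
\[
\int_\T\big(H\one_\Omega-u(2b)\big)_+dx\le\frac{2V}MH|\Omega|+2jH\delta+(1-\theta)|\Omega|A(\delta)g(H/2)+o(1).
\]
Finally, $\int_\T u(2b)=M|\Omega_\ell|=H|\Omega|+o(1)$. The positive and negative parts of $H\one_\Omega-u(2b)$ thus have the same integral up to $o(1)$, and the lemma follows.
\end{proof}

\subsection{Persistence of pulses}

\begin{Proposition}\label{pulse}
Assume the hypotheses of Theorem~\ref{slow}, with $g_-$ in place of $h$ in cases (b) and (c). For all $\epsilon,T,M_0>0$, there exist $t\ge T$, $M\ge M_0$ and $\zeta\in L^\infty(\T)$ such that
\[
\|\zeta\|_p\le2\epsilon,\qquad\big|\{S_t\zeta\ge M/2\}\big|\ge\frac12\Big(\frac\epsilon M\Big)^p .
\]
\end{Proposition}

\begin{proof}
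For large $M$, put $w=(\epsilon/M)^p$ and $\zeta_0=M\one_{(0,w)}$, so that $\|\zeta_0\|_p=\epsilon$.

\emph{Case (a).} Take $\zeta=\zeta_0$, with $M$ large and such that $T\|a\|_\infty h(M)\le M/2$. By \eqref{max} and \eqref{ode}, $|v_t|\le\|a\|_\infty h(M)$. Hence $v(T,y)\ge M/2$ for almost every $y\in(0,w)$, and we take $t=T$.

In the other two cases, we take $t=2bn\ge T$, with $n$ an integer. It is enough to find $\zeta$ with $\|\zeta\|_p\le2\epsilon$ and
\begin{equation}\label{goal}
\|S_{2bn}\zeta-\zeta_0\|_1\le\frac{Mw}4 .
\end{equation}
Indeed, \eqref{goal} implies that $S_{2bn}\zeta\ge M/2$ on at least half of $(0,w)$.

\emph{Case (b).} Let $N=32n$, $M=NV$ and $\delta=w/N=\mu V^{-p}$, where $\mu=\epsilon^pN^{-p-1}$. By assumption, there are arbitrarily large $V$ for which $g_-(V)A(\delta)\ge NV=M$. For such a $V$, Lemma~\ref{reflection} with $H=M$ and $\Omega=(0,w)$ gives
\[
\|S_{2b}\zeta_0-\zeta_0\|_1\le\frac{8Mw}N .
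\]
By \eqref{contr}, $\|S_{2bn}\zeta_0-\zeta_0\|_1\le8nMw/N$. This is \eqref{goal} with $\zeta=\zeta_0$.

\emph{Case (c).} Here a pulse may change shape when it is reflected, so we construct the datum backwards. Let $\mathcal P$ be the set of functions $H\one_\Omega$, where $H>0$ and $\Omega\subset(-b,b)$ is a finite union of intervals. We claim that for every $H\one_\Omega\in\mathcal P$ and every $\eta>0$, there is $\zeta'\in\mathcal P$ such that
\[
\|S_{2b}\zeta'-H\one_\Omega\|_1\le\eta .
\]
To see this, we apply Lemma~\ref{reflection} with pulses of height $NV$. We first choose $N>2$ large and $\delta$ small, so that
\[
\frac4NH|\Omega|+4jH\delta+2|\Omega|A(\delta)g(H/2)<\eta .
\]
We then choose $V$ such that $NV\ge H$ and $g_-(V)A(\delta)\ge NV$, which is possible by (c). The function $\zeta'=NV\one_{\Omega_\ell}$ has the required property when $\ell$ is small.

Now fix $M\ge M_0$ with $w=\epsilon/M<b$. The claim provides $\zeta_1,\dots,\zeta_n\in\mathcal P$ such that $\|S_{2b}\zeta_i-\zeta_{i-1}\|_1\le\epsilon/(4n)$. By \eqref{contr}, the function $\zeta=\zeta_n$ satisfies \eqref{goal}. Since $\zeta\ge0$, we also have $\|\zeta\|_1=\int_\T S_{2bn}\zeta\le2\epsilon$.
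\end{proof}

\subsection{Absence of a decay rate}

\begin{proof}[Proof of Theorem~\ref{slow}]
For each integer $n\ge1$, let $Z_n$ be the set of data in $X_p$ such that $E_p(t)\le n\varphi(t)$ for all $t\ge n$. It is closed by \eqref{contr}. The data that do not satisfy the conclusion form the set $\bigcup_nZ_n$. It therefore suffices to show that each $Z_n$ has empty interior.

Suppose that $Z_n$ contains a closed ball of radius $4\epsilon$. By density, we may assume that its center $u_0$ is bounded. Choose $T\ge n$ such that $n\varphi(t)<\frac1p(\epsilon/8)^p$ for all $t\ge T$. Let $t$, $M$ and $\zeta$ be given by Proposition~\ref{pulse} with $M_0=4(\|u_0\|_\infty+2\epsilon)$, and let $\bar\zeta$ be the mean of $\zeta$.

We have $|\bar\zeta|\le2\epsilon$ and $\|\zeta-\bar\zeta\|_p\le4\epsilon$. Thus $u_1=u_0+\zeta-\bar\zeta$ belongs to $Z_n$. On the other hand, \eqref{contr} in $L^\infty$ gives
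\[
\|S_tu_1-S_t\zeta\|_\infty\le\|u_0\|_\infty+2\epsilon\le M/4 .
\]
Hence $S_tu_1\ge M/4$ on a set of measure at least $\frac12(\epsilon/M)^p$. It follows that $\|S_tu_1\|_p\ge\epsilon/8$, which contradicts the choice of $T$.
\end{proof}

\begin{proof}[Proof that (iii) implies (i) in Theorem~\ref{main}]
Assume that $\Gr m$ fails. By Baire's theorem, it is enough to find a non-negative $a\in C^\alpha$ with $a(1)>0$ to which Theorem~\ref{slow} applies.

If $\liminf_{s\to+\infty}h(s)/s=0$, then (a) holds and we take $a\equiv1$. Otherwise $\limsup_{s\to+\infty}h(s)/s^m=\infty$, and we take $b=1/2$. There are three cases.

If $p=1$, the coefficient $a(x)=(x-b)_+^{\alpha+1}$ satisfies (c).

If $p>1$ and $\alpha>0$, take $a(x)=(x-b)_+^\alpha$. Then
\[
\frac{h(s)}sA(\mu s^{-p})=\frac{\mu^{1+\alpha}}{1+\alpha}\,\frac{h(s)}{s^m},
\]
and (b) holds.

If $p>1$ and $\alpha=0$, choose an increasing sequence $s_n\to\infty$ with $s_1>2$ and $h(s_n)\ge n^2s_n^{p+1}$. Let $a$ be a continuous non-decreasing function that vanishes on $[0,b]$ and satisfies $a(b+s_n^{-p}/n)=1/n$ for every $n$. For fixed $\mu>0$ and large $n$, we have $A(\mu s_n^{-p})\ge\mu s_n^{-p}/(2n)$. Hence $\frac{h(s_n)}{s_n}A(\mu s_n^{-p})\ge\mu n/2$, and (b) holds.
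\end{proof}

\begin{Remark}
Theorem~\ref{main} characterizes $g$ for a whole class of coefficients. The same condition is also necessary and sufficient for a single coefficient in the following model case. Let $0<b<1$ and $\alpha\ge0$. Suppose that $a=0$ on $(0,b)$ and that $c(x-b)^\alpha\le a(x)\le C(x-b)^\alpha$ on $(b,1)$. Then $a$ satisfies $\Reg\alpha$, and Theorem~\ref{slow} applies to it whenever $\Gr m$ fails.

For instance, let $g(s)=s+|s|^{q-1}s$ with $q>1$. If $1<p<\infty$, all weak solutions in $X_p$ decay exponentially if and only if $q\le1+p(1+\alpha)$. If $p=1$, no decay rate is valid for all weak solutions, whatever the value of $q>1$.
\end{Remark}

\end{document}
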